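\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage{enumitem}
\setcitestyle{square}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\fr}{frac}
\def \bE {\mathbb{E}}
\def \bP {\mathbb{P}}
\def \bQ {\mathbb{Q}}
\def \bR {\mathbb{R}}
\def \bZ {\mathbb{Z}}
\def \cC {\mathcal{C}}
\def \cE {\mathcal{E}}
\def \cF {\mathcal{F}}
\def \cI {\mathcal{I}}
\def \cQ {\mathcal{Q}}
\def \cR {\mathcal{R}}
\def \cT {\mathcal{T}}
\def \NN {\mathcal{NN}}

\begin{document}
\title{On the overfitting of minimum-norm deep ReLU neural networks}
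\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the limiting test error of the ReLU network of width $W$ and depth $L$ that fits $n$ noisy binary labels with the smallest sum of squared weights. In fixed input dimension, this rule was known to overfit in a tempered way for univariate networks with one hidden layer. We treat deep networks in every fixed dimension, assuming that $W\to\infty$ and $W^2L\log n\ll n\ll W^2L^2\log W$. In this range the architecture contains both nearly optimal and nearly worst possible interpolators. We prove that, for arbitrary label noise, the test error of the minimum-norm interpolator converges to that of the nearest neighbor rule. The proof rests on an exact relation between norm and capacity: when the product of the Frobenius norms of the layers is $B$, each weight holds asymptotically $\frac12\log_2B$ bits. This is half of what the usual covering argument allows.
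\end{abstract}

\section{Introduction}

Neural networks are often trained until they classify every training example correctly, even when some labels are wrong \citep{zhang2017}. What this costs at test time has become a central question of learning theory. \citet{mallinar2022} call overfitting benign if the test error tends to the Bayes error, catastrophic if it tends to the trivial level, and tempered if it stays between the two. In their experiments, deep networks are tempered, with a clean test error that grows about linearly with the noise level. \citet{nakkiran2020} conjectured a finer property, namely that the predictions of an interpolating classifier are distributed like the noisy labels themselves. The classical example of this behavior is the nearest neighbor rule \citep{cover1967}.

This paper is concerned with the minimum-norm, or maximum-margin, interpolator. Given independent samples $(X_i,Y_i)\in[0,1]^d\times\{\pm1\}$, it solves
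\begin{equation}\label{min norm}
\min_{f\in\NN(W,L)}\ \sum_{\ell=0}^L\|A_\ell\|_F^2\quad\mbox{subject to}\quad Y_if(X_i)\ge1,\quad i=1,\dots,n,
\end{equation}
where $\NN(W,L)$ consists of the ReLU networks of width $W$ and depth $L$, and $A_\ell$ are the weight matrices. This is the standard model for the bias of training. For homogeneous networks, it describes the limit of vanishing weight decay \citep{wei2019}, and the limit directions of gradient flow satisfy its optimality conditions \citep{lyu2020}.

The known results on noisy data mostly concern one hidden layer. \citet{kornowski2023} proved tempered overfitting for classification when $d=1$, and benign overfitting when $d$ grows polynomially with $n$. \citet{joshi2024} analyzed univariate regression. For deep networks, \citet{elharzli2026} gave sufficient conditions for the stability of minimum-norm interpolators. The work closest to ours is \citet{harel2024}, which builds on the analysis of shortest programs by \citet{manoj2023}. It studies smallest and random interpolators among threshold networks with binary weights and binary inputs. For labels generated by a teacher network with noise level $\varepsilon$, it obtains the error $2\varepsilon(1-\varepsilon)$ under independent noise and the upper bound $1-\varepsilon^\varepsilon(1-\varepsilon)^{1-\varepsilon}$ under arbitrary noise. To our knowledge, whether (\ref{min norm}) is tempered for deep networks in fixed dimension has remained open.

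We answer this question when $W\to\infty$ and $W^2L\log n\ll n\ll W^2L^2\log W$. Let $\eta(x)=\bP(Y=1|X=x)$ and let $H$ be the conditional entropy of $Y$ given $X$. Without any regularity of $\eta$, we show that the solution $\widehat f_n$ of (\ref{min norm}) satisfies, in probability,
\begin{equation}\label{main limit}
\bP\big(\sgn\widehat f_n(X)\ne Y\,\big|\,\widehat f_n\big)\to\bE[2\eta(X)(1-\eta(X))],\qquad
\frac{W^2L}{n}\log\prod_{\ell=0}^L\|A_\ell\|_F\to2H.
\end{equation}

The difficulty is that the first limit requires the exact constant in the second. The labels carry $nH$ nats of noise, and a class that can hold only this amount has no room to deviate from $\eta$ on new points. If the capacity is overestimated by a factor of two, the argument already fails to exclude random guessing at noise level $0.12$. We therefore need two matching estimates. The first is a covering bound, Theorem \ref{entropy}, in which the norm enters through its square root. It comes from writing the network as a difference of almost convex functions of its parameters. The second is an encoding of vectors that attains this bound. \citet{siegel2023} and \citet{yang2024} encoded integer vectors by networks whose size matches the entropy of the vectors in order of magnitude. In Theorem \ref{rep of vector} we measure the cost by the norm and obtain the optimal leading constant.

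Section \ref{sec: results} states the theorems, Section \ref{sec: applications} applies them to label flips and to the agreement of two networks, and Section \ref{sec: proof} contains the proofs. Logarithms are natural unless a base is shown. We write $[N]=\{0,\dots,N-1\}$ and $\fr(t)=t-\lfloor t\rfloor$. Asymptotic notation refers to $n\to\infty$, and its constants may depend on all quantities that are held fixed, including the data distribution.

\section{Main overfitting results}\label{sec: results}

We first fix the notation for networks. With $\sigma(t)=\max\{t,0\}$ acting on each coordinate, a network of depth $L$ computes
\[
h_0(x)=x,\qquad h_{\ell+1}(x)=\sigma(A_\ell h_\ell(x)+b_\ell)\quad(0\le\ell<L),\qquad f(x)=A_Lh_L(x)+b_L.
\]
Its width is the largest dimension of $h_1,\dots,h_L$. We write $\NN(W,L)$ for the networks $\bR^d\to\bR$ of depth $L$ and width at most $W$. After padding with zeros, they have
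\[
P=(L-1)W^2+(d+L+1)W+1
\]
real parameters. A network is always understood to come with its parameters, and we set
\[
\Gamma(f):=\prod_{\ell=0}^L\|A_\ell\|_F,\qquad \Pi(f):=|A_L||A_{L-1}|\cdots|A_0|\mathbf 1,
\]
where $|A|$ is the entrywise absolute value. The quantity $\Pi$ is the path norm \citep{neyshabur2015}. Since the operator norm of $|A|$ is at most $\|A\|_F$, we have $\Pi(f)\le\sqrt d\,\Gamma(f)$.

Next, we describe the data. Let $(X,Y),(X_1,Y_1),\dots$ be independent with a fixed common law on $[0,1]^d\times\{\pm1\}$, and let $\mu$ be the law of $X$. A network \emph{interpolates} if $Y_if(X_i)\ge1$ for $i=1,\dots,n$. Its risk is $\cR(f)=\bP(\sgn f(X)\ne Y)$, computed with $f$ held fixed and $\sgn0=1$. For a Borel function $q:[0,1]^d\to[0,1]$, put $q_1=q$ and $q_{-1}=1-q$, and define
\[
\cE(q):=\bE[-\log q_Y(X)],\qquad\overline\cR(q):=\bE[q_{-Y}(X)].
\]
These are the cross-entropy and the risk of the randomized classifier that predicts $1$ with probability $q(x)$. The functional $\cE$ is convex, and its minimum is $H=\cE(\eta)$.

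We make two assumptions.
\begin{enumerate}[label=\textnormal{(A\arabic*)},parsep=0pt]
\item $H>0$, and there are $K_0,\alpha>0$ with $\bP(\|X_1-X_2\|_\infty\le r)\le K_0r^\alpha$ for all $r>0$.
\item The width $W=W_n$ and depth $L=L_n$ satisfy
\[
W\to\infty,\qquad W^2L\log n=o(n),\qquad n=o(W^2L^2\log W).
\]
\end{enumerate}
The condition on $\mu$ holds for any bounded density on the cube or on a compact smooth submanifold of positive dimension. Assumption (A2) allows $W\asymp n^a$ and $L\asymp n^b$ whenever $a>0$ and $2a+b<1<2a+2b$. It also allows either the width or the depth to grow arbitrarily slowly. We denote by
\[
\Lambda:=n/(W^2L)
\]
the number of samples per weight. Under (A2), we have $W\le\sqrt n$ for large $n$ and
\begin{equation}\label{regime}
\log n=o(\Lambda),\qquad\Lambda=o(L\log W),\qquad L\to\infty,\qquad P=(1+o(1))W^2L.
\end{equation}

\begin{theorem}\label{main}
Assume \textnormal{(A1)} and \textnormal{(A2)}. With probability tending to one, problem (\ref{min norm}) has a solution. Any choice of solutions $\widehat f_n$ has the following properties.
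\begin{enumerate}[label=\textnormal{(\arabic*)},parsep=0pt]
\item $\Lambda^{-1}\log\Gamma(\widehat f_n)\to2H$ in probability.
\item For every $\epsilon>0$,
\[
\sup_T\ \bP\left(\left|\int T(x,\sgn\widehat f_n(x))\,d\mu(x)-\bE T(X,Y)\right|>\epsilon\right)\to0,
\]
where $T$ ranges over the Borel functions $[0,1]^d\times\{\pm1\}\to[0,1]$. In particular, $\cR(\widehat f_n)\to\bE[2\eta(X)(1-\eta(X))]$ in probability.
\end{enumerate}
Part \textnormal{(2)} holds for all interpolating $\widehat f_n\in\NN(W,L)$ with $\log\Pi(\widehat f_n)\le(2H+o_\bP(1))\Lambda$.
\end{theorem}

The last assertion covers minimizers of the path norm. It also covers every network whose normalized margin $\min_iY_if(X_i)/\Gamma(f)$ is within a polynomial factor in $n$ of the largest one, because $\log n=o(\Lambda)$. Remark \ref{biases} treats the variant of (\ref{min norm}) in which the biases are penalized too.

The second theorem describes what happens when the norm is larger than necessary.

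\begin{theorem}\label{tradeoff}
Assume \textnormal{(A1)} and \textnormal{(A2)}. For $\kappa>H$, let $\cI_n(\kappa)$ be the set of interpolating $f\in\NN(W,L)$ with $\log\Gamma(f)\le2\kappa\Lambda$. Then, in probability,
\[
\inf_{f\in\cI_n(\kappa)}\cR(f)\to\inf_{\cE(q)\le\kappa}\overline\cR(q),\qquad
\sup_{f\in\cI_n(\kappa)}\cR(f)\to\sup_{\cE(q)\le\kappa}\overline\cR(q).
\]
\end{theorem}

As $\kappa\to\infty$, these limits approach the Bayes risk and one minus the Bayes risk. Hence the architecture alone does not restrict the risk of an interpolator, and Theorem \ref{main} is an effect of the norm.

Both theorems depend on a covering bound that holds for every architecture. Let $\cT t=\max\{-1,\min\{t,1\}\}$ denote truncation.

\begin{theorem}\label{entropy}
Let $B\ge1$, $0<\delta\le1$ and $x_1,\dots,x_N\in[0,1]^d$. The set
\[
\{(\cT f(x_1),\dots,\cT f(x_N)):f\in\NN(W,L),\ \Pi(f)\le B\}
\]
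can be covered by $B^{P/2}(NP/\delta)^{CP}$ balls of radius $\delta$ in $\ell^\infty$, where $C$ is an absolute constant.
\end{theorem}

Covering numbers of networks are usually estimated by rounding the parameters, see for instance \citet{ou2024}. For the class above, rounding gives $B^P$ in place of $B^{P/2}$. The constant $1/2$ cannot be reduced, since our proof would then give a lower bound on the norm that contradicts Theorem \ref{main}. For uniformly random labels, Theorem \ref{main} says that the optimal normalized margin $1/B$ satisfies $n=(\frac12+o_\bP(1))P\log_2B$. This complements the memorization results of \citet{vardi2022} and \citet{yang2026}, which concern the size of the network.

Let us be explicit about the scope of these results. Under (A2), the VC-dimension is much larger than $n$ \citep{bartlett2019}, but the number of parameters is $o(n/\log n)$ and the optimal normalized margin is smaller than any power of $1/n$. We do not know the limit of the risk when $P\gtrsim n/\log n$, where the second factor in Theorem \ref{entropy} is no longer negligible. We also make no claim that gradient methods find a network of nearly minimal norm.

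\section{Applications to label noise}\label{sec: applications}

The experiments of \citet{mallinar2022} corrupt a clean labeling by independent flips. In this model, all the limits above are explicit. Let $f^*:[0,1]^d\to\{\pm1\}$ be any Borel function, and let $Y$ be $f^*(X)$ flipped with probability $\varepsilon\in(0,1/2)$, independently of $X$. The clean error of $f$ is $\cR_0(f)=\mu(\sgn f\ne f^*)$.

\begin{theorem}\label{flips}
In this model, under \textnormal{(A1)} and \textnormal{(A2)}, $\cR_0(\widehat f_n)\to\varepsilon$ in probability. For $\kappa>H$, the infimum and supremum of $\cR_0$ over $\cI_n(\kappa)$ converge in probability to the two solutions $r\in(0,1)$ of
\begin{equation}\label{roots}
-\varepsilon\log r-(1-\varepsilon)\log(1-r)=\kappa.
\end{equation}
\end{theorem}
\begin{proof}
We have $\cR=\varepsilon+(1-2\varepsilon)\cR_0$ and $2\eta(1-\eta)=2\varepsilon(1-\varepsilon)$, so Theorem \ref{main} gives the first claim. Given $q$, let $r(x)=q_{-f^*(x)}(x)$. Then $\overline\cR(q)=\varepsilon+(1-2\varepsilon)\bE r(X)$, and $\cE(q)$ is the expectation of the left side of (\ref{roots}) at $r=r(X)$. That expression is convex in $r$. By Jensen's inequality, the extremes in Theorem \ref{tradeoff} are attained by constant $r$.
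\end{proof}

Thus no finite $\kappa$ permits benign overfitting, and interpolators that are no better than random guessing appear at $\kappa=\log2$.

Our second application holds for any distribution satisfying (A1). Let $\widehat f_n'$ solve (\ref{min norm}) for an independent sample. We condition on that sample and apply Theorem \ref{main} with $T(x,y)=1\{y\ne\sgn\widehat f'_n(x)\}$, which is allowed because the convergence is uniform in $T$. This yields
\[
\mu(\sgn\widehat f_n\ne\sgn\widehat f_n')-\cR(\widehat f_n')\to0\quad\mbox{in probability}.
\]
This is the asymptotic form of the agreement conjecture of \citet{nakkiran2020} for the rule (\ref{min norm}). The choice $T(x,y)=1\{x\in A,\ y=1\}$ gives their feature calibration property for every Borel set $A$.

\section{Proof of main overfitting bounds}\label{sec: proof}

Subsections \ref{sec: basic}--\ref{sec: interpolation} construct interpolators of small norm. Subsection \ref{sec: covering} proves Theorem \ref{entropy}, and Subsection \ref{sec: risk} combines the two parts. Except in Subsection \ref{sec: covering}, we assume (A1) and (A2), take $n$ large, and set
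\[
m:=\lfloor W^{1/4}\rfloor.
\]
Note that $m\to\infty$, $m\le n^{1/8}$ and $\log m\asymp\log W$. Lemmas stated without proof are proved in the Appendix.

\subsection{Basic constructions with norm control}\label{sec: basic}

We use $\Gamma$ also for networks with several inputs and outputs, and regard affine maps as networks of depth zero. Composing two networks merges two affine maps. Since $\|AA'\|_F\le\|A\|_F\|A'\|_F$, depths add and
\begin{equation}\label{composition}
\Gamma(f_2\circ f_1)\le\Gamma(f_2)\Gamma(f_1).
\end{equation}
A scalar network on $[0,1]^d$ can be made deeper without increasing $\Gamma$, by composing it with $t\mapsto\sigma(t+b)-b$ for large $b$.

We call a network \emph{light} if it has $O(1)$ inputs and outputs, width $O(m)$, depth $O(\log n/\log W)$, and
\[
\prod_\ell(1+\|A_\ell\|_F)\le n^{O(1)}.
\]
Fixed networks are light, and so are affine maps of bounded dimension with weights of size $n^{O(1)}$. A bounded number of light networks can be composed or run in parallel, and the result is light. For the parallel case, we equalize the depths with layers $t=\sigma(t)-\sigma(-t)$, each of which multiplies the above product by $O(1)$, and then use block diagonal matrices. By (\ref{regime}), a light network has depth $o(L)$ and $\log\Gamma\le o(\Lambda)$.

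\begin{lemma}\label{floor}
For every fixed $C>0$, there is a light network that equals $\lfloor t\rfloor$ for all $t\in[0,n^C]$ with $\fr(t)\le1-n^{-C}$.
\end{lemma}

In particular, light networks can divide with remainder by a given integer, as long as all numbers are of size $n^{O(1)}$. By a \emph{register} we mean a tuple of $O(1)$ nonnegative integers of size $n^{O(1)}$. A linear map packs a register into one such integer, and a light network unpacks it.

The next lemma turns the input into an almost uniform address. It is a version of the leftover hash lemma of \citet{impagliazzo1989}.

\begin{lemma}\label{hash}
Let $c$ be a fixed Borel function on $[0,1]^d$ with finitely many values, and let $2\le M\le n^6$ be an integer. There is a function $h:[0,1]^d\to[M]$, computed by a light network outside a set of $\mu$-measure $O(n^{-2})$, such that the law of $(c(X),Y,h(X))$ is within total variation distance $O(n^{-2})$ of the law of $(c(X),Y,U)$. Here $U$ is uniform on $[M]$ and independent of $(X,Y)$.
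\end{lemma}

\subsection{Representation of vectors with small norm}

We begin by storing real numbers. It is known that $D$ layers can hold a constant multiple of $W^2D$ values \citep{daubechies2022}. We need the constant to tend to one, and we need a norm that does not grow exponentially with $D$. The obvious way of passing two numbers through $D$ layers already costs $\Gamma\approx2^{D/2}$. We therefore pass a single number, and do all other computations with very small weights.

\begin{proposition}\label{table}
There is an absolute constant $C_0\in\mathbb N$ such that the following holds with $p:=\lfloor\sqrt W\rfloor-C_0$. For any $1\le D\le n$ and any values $v_a\in[0,1]$, $a\in[p^4D]$, there is a network of width at most $W$, depth $D+O(\log n/\log W)$ and $\Gamma\le n^{O(1)}$ that maps $(a,z)$ to $(v_a,z)$ for all $a\in[p^4D]$ and all registers $z$.
\end{proposition}
\begin{proof}
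Write $a=rp^4+\sum_{j=0}^3a_jp^j$ with $r\in[D]$ and $a_j\in[p]$. Put $k_\ell(a)=(a_0,a_1)$ for even $\ell$ and $k_\ell(a)=(a_2,a_3)$ for odd $\ell$. Then $a\mapsto(r,k_r(a),k_{r+1}(a))$ is a bijection onto $[D]\times[p]^2\times[p]^2$.

\textbf{Step 1: controllers.} For each $\ell=0,\dots,D$, we construct a network of depth $6$ and width $O(p)$, with weights $O(p^4)$, whose outputs $\beta_{\ell,k}$, $k\in[p]^2$, satisfy for $t\in[a,a+1/2]$
\begin{equation}\label{gate}
\beta_{\ell,k}(t)=0\ \mbox{ if }\ell\in\{r,r+1\}\mbox{ and }k=k_\ell(a),\qquad\beta_{\ell,k}(t)\ge1\ \mbox{ otherwise}.
\end{equation}
Let $t'=t-(\ell-1)p^4$. If $\ell\in\{r,r+1\}$, then $t'\in[0,2p^4-1/2]$. Otherwise $t'\le-1/2$ or $t'\ge2p^4$. So four neurons compute the indicator $\chi$ of $\ell\in\{r,r+1\}$. For $t\in[0,p^{j+1})$ with $\fr(t)\le1/2$, we have
\[
\phi_j(t):=2\sum_{i=1}^{p-1}\big(\sigma(t-ip^j+1/2)-\sigma(t-ip^j)\big)=\lfloor t/p^j\rfloor.
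\]
For $j=4,3,\dots,0$, one layer records $\phi_j(t')$ and replaces $t'$ by $t'-p^j\phi_j(t')$. If $\chi=1$, the last four recorded numbers are $a_3,\dots,a_0$. Let $y,y'$ be the two of them that correspond to $k_\ell(a)$. The hat function $\sigma(1-|\cdot|)$ takes values in $[0,1]$ and is a combination of three neurons. Hence a sixth layer of width $O(p)$ gives
\[
\beta_{\ell,(i,i')}=3-\chi-\sigma(1-|y-i|)-\sigma(1-|y'-i'|),
\]
and (\ref{gate}) holds. The constants in this step are absolute.

\textbf{Step 2: storage.} Define $V_{r+1}(k_r(a),k_{r+1}(a))=v_a$ for all $a$. Let $0<\lambda\le1/2$. For $\ell=0,\dots,D$ and $k\in[p]^2$, we introduce the neurons
\[
s_{\ell,k}=\sigma\Big(1+\lambda\sum_{k'}V_\ell(k',k)s_{\ell-1,k'}-3\beta_{\ell,k}\Big),\qquad o_\ell=\sigma\Big(\sum_ks_{\ell,k}-1\Big),
\]
where the sum over $k'$ is absent for $\ell=0$. Suppose that each controller receives some input in $[a,a+1/2]$. Then $s_\ell=0$ for $\ell<r$, and $s_r$ is the indicator vector of $k_r(a)$. Next, $s_{r+1}$ equals $1+\lambda v_a$ at $k_{r+1}(a)$ and zero elsewhere. For $\ell\ge r+2$, the argument of $\sigma$ is at most $1+2-3$, so $s_\ell=0$. Therefore $o_{r+1}=\lambda v_a$ and all other $o_\ell$ vanish.

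\textbf{Step 3: layout.} We use $D+10$ hidden layers, and layer $j$ contains a distinguished neuron $t_j$. For an input $t\in[a,a+1/4]$, the neurons $t_1,\dots,t_9$ copy $t$. Controller $\ell$ reads $t_{\ell+1}$ and occupies layers $\ell+2,\dots,\ell+7$. We put $s_\ell$ in layer $\ell+8$ and $o_\ell$ in layer $\ell+9$, and set
\[
t_{\ell+10}=\sigma(t_{\ell+9}+\lambda^9o_\ell).
\]
By induction on the layers, every $t_j$ equals $t$ or $t+\lambda^{10}v_a$ and so lies in $[a,a+1/2]$. The output is $t_{D+10}=t+\lambda^{10}v_a$. Each layer meets at most six controllers, so the width is $p^2+O(p)$. This is at most $(p+C_0)^2\le W$ for a suitable $C_0$.

Using the homogeneity of $\sigma$, we now multiply the $j$-th layer of every controller by $\lambda^j$, every $s_\ell$ by $\lambda^7$, and every $o_\ell$ by $\lambda^8$, without changing the output. After this rescaling, each weight matrix has one entry equal to $1$, and all its other entries are $O(\lambda p^4)$. Its squared Frobenius norm is $1+O(\lambda^2W^6)$. Since $W\le\sqrt n$ and $D\le n$, we get $\Gamma=O(1)$ whenever $\lambda\le n^{-2}$.

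\textbf{Step 4: the register.} Pack $z$ into an integer $\zeta\in[S]$, where $S=n^{O(1)}$. Take $\lambda=1/(n^2S)$ and apply the above network to $t=a+\zeta/(4S)$. Multiplying its output by $4S$ gives
\[
4Sa+\zeta+4S\lambda^{10}v_a,
\]
where the last term lies in $[0,1/2]$. By Lemma \ref{floor}, a light network recovers $v_a$ and $z$ from this number. The proposition follows from (\ref{composition}).
\end{proof}

Note that $p^4=(1-o(1))W^2$. To represent an integer vector, we use the block scheme of \citet[Theorem 14]{siegel2023} and \citet[Theorem 4.6]{yang2024}: a table returns one real number for each block of entries, and the bit extraction technique of \citet{bartlett1998} scans its digits. The point for us is that a digit with $m$ values can be read at the price of a factor $O(m^2)$ in the norm.

\begin{theorem}\label{rep of vector}
Let $u,k,D$ be positive integers with $R:=m^u\le n^{O(1)}$ and $k,D\le n$, and let $N\le kp^4D$. For every vector $(w_a)_{a\in[N]}$ with entries in $[R]$, there is a network that maps $(a,z)$ to $(w_a,z)$ for all $a\in[N]$ and all registers $z$. It has width at most $W$, depth $D+ku+O(\log n/\log W)$, and
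\[
\log\Gamma\le(2+o(1))k\log R+O(\log n).
\]
\end{theorem}
\begin{proof}
Pad the vector with zeros and split it into $p^4D$ blocks of $k$ consecutive entries. For each block, concatenate the $u$-digit base-$m$ expansions of its entries to get $c_1,\dots,c_{ku}\in[m]$, and set
\[
y_i=\sum_{l=i+1}^{ku}c_l(2m)^{i-l}\in[0,1/2),\qquad i=0,\dots,ku.
\]
A light network writes $a=a'k+j$ with $j\in[k]$ and appends $\pi=ju$ to the register. Proposition \ref{table} then supplies the number $y_0$ of block $a'$.

Since $2my_i=c_{i+1}+y_{i+1}$, the function
\[
\phi(y)=4m\sum_{l=1}^{m-1}\left(\sigma\Big(y-\frac{2l-1}{4m}\Big)-\sigma\Big(y-\frac l{2m}\Big)\right)
\]
satisfies $\phi(y_i)=c_{i+1}$. Starting from $(y,s)=(y_0,0)$, we apply for $i=0,\dots,ku-1$ the map
\begin{equation}\label{scan}
\begin{pmatrix}y\\s\end{pmatrix}\to
\begin{pmatrix}2m\sigma(y)-\phi(y)\\
\sigma(s)+\sigma(\pi-i+y)-2\sigma(\pi-i)+\sigma(\pi-i-y)\end{pmatrix},
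\end{equation}
while copying $\pi$ and $z$. The first coordinate passes from $y_i$ to $y_{i+1}$. The second increases by $y_i$ if $i=\pi$ and is unchanged otherwise, so it ends at $y_\pi$.

The map (\ref{scan}) has one hidden layer of width $O(m)$. Its input matrix has $O(m)$ nonzero entries, all equal to $\pm1$. Its output matrix has $O(m)$ nonzero entries of size at most $4m$. Thus $\Gamma=O(m^{1/2}\cdot m^{3/2})$ for each step. By (\ref{composition}), the $ku$ steps contribute at most
\[
ku(2\log m+O(1))=(2+o(1))k\log R
\]
to $\log\Gamma$. Finally, $u$ iterations of $(y,w)\to(2my-\phi(y),mw+\phi(y))$, started at $(y_\pi,0)$, produce $w_a$. These iterations form a light network.
\end{proof}

\begin{remark}\label{short}
Call a vector \emph{short} if it has at most $n/\log^4n$ entries, all nonnegative integers of size $n^{O(1)}$. For such a vector, we can take $D=\lceil L/\log n\rceil$ and $k=\lceil\Lambda/\log^2n\rceil$, because $kp^4D\ge(1-o(1))n/\log^3n$. By (\ref{regime}), the resulting network has depth $o(L)$ and $\log\Gamma\le o(\Lambda)$.
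\end{remark}

\subsection{Interpolation of noisy labels}\label{sec: interpolation}

Storing the positions of the samples would take order $n\log n$ bits, which is too much. Like \citet{manoj2023} and \citet{harel2024}, we store instead seeds that reproduce the labels. We use one seed for each small bucket of samples. The few labels that are missed form a sparse correction, which is stored separately.

\begin{proposition}\label{construction}
Let $\cE(q)<\kappa$ and $\epsilon>0$. With probability tending to one, there exists $f\in\NN(W,L)$ such that $f(X_i)=Y_i$ for $i=1,\dots,n$ and
\[
\log\Gamma(f)\le2\kappa\Lambda,\qquad|\cR(f)-\overline\cR(q)|\le\epsilon.
\]
\end{proposition}
\begin{proof}
\textbf{Step 1: simplifying $q$.} Replacing $q$ by $(1-2\delta)q+\delta$ with small $\delta$, we may assume that $\delta\le q\le1-\delta$. On functions with values in $[\delta/2,1-\delta/2]$, both $\cE$ and $\overline\cR$ are Lipschitz in $L^1(\mu)$. Since networks are dense in $L^1(\mu)$ and can be truncated, there is a fixed network $\psi$ with values in $[\delta,1-\delta]$ as close to $q$ as we wish. Take a large integer $Q\ge2/\delta$ and let
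\[
c(x)=\lfloor Q\psi(x)+\vartheta\rfloor\in\{1,\dots,Q-1\}.
\]
Here $\vartheta\in[0,1)$ is fixed so that $\sum_nn^2\mu(\fr(Q\psi+\vartheta)>1-n^{-4})<\infty$. Such a $\vartheta$ exists, because the integral of this sum over $\vartheta$ is $\sum_nn^{-2}$. By Lemma \ref{floor}, a light network computes $c$ outside a set of measure $O(n^{-2})$. As $|c/Q-\psi|\le1/Q$, it suffices to treat $q=c/Q$ and to obtain the risk $\overline\cR(q)+o(1)$.

\textbf{Step 2: hashing.} Fix $\gamma\in(0,1/4)$ with $\cE(q)<(1-\gamma)(1-2\gamma)\kappa$. Fix $t\in(0,1)$ such that $e^{t\xi}-1\le(1+\gamma)t\xi$ for $0\le\xi\le\log Q$, and put $\rho=t\gamma^2/8$. Choose a power $R=m^u\in[n^{1/8},n^{1/4}]$ and set
\[
N=\left\lceil\frac{n\cE(q)}{(1-2\gamma)\log R}\right\rceil,\qquad J=\lceil n^{1/4}\rceil,\qquad N'=\lceil n^{1-\rho/2}\rceil.
\]
Apply Lemma \ref{hash} with $M=NJN'n^3$, and split $h(x)$ by division into
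\[
(a,s,b,F)\in[N]\times[J]\times[N']\times[n^3].
\]
We write $c_i,a_i,s_i,b_i,F_i$ for the values at $X_i$. At the cost of $O(1/n)$ in probability, we may treat the tuples $(a_i,s_i,b_i,F_i)$ as independent, uniform, and independent of all pairs $(c_i,Y_i)$.

\textbf{Step 3: seeds.} Draw independent bits $G(c,w,s)$, for $c\in[Q]$, $w\in[R]$ and $s\in[J]$, with mean $c/Q$. For each $a\in[N]$, let $w_a$ be the smallest $w$ such that
\[
2G(c_i,w,s_i)-1=Y_i\quad\mbox{for all }i\mbox{ with }a_i=a,
\]
and let $w_a=0$ if there is none. Call $i$ exceptional if $2G(c_i,w_{a_i},s_i)-1\ne Y_i$.

Fix $i$, and let $Z$ be the sum of $-\log q_{Y_l}(X_l)$ over its bucket $\{l:a_l=a_i\}$. Each term lies in $[0,\log Q]$. By independence and the choice of $t$,
\[
\bE e^{tZ}\le Q^t\exp\big((1+\gamma)tn\cE(q)/N\big)\le Q^tR^{t(1-\gamma-2\gamma^2)}.
\]
Hence $Z>(1-\gamma)\log R$ has probability at most $Q^tR^{-2t\gamma^2}=O(n^{-2\rho})$. Two members of the bucket share the value of $s$ with probability at most $(n/N+(n/N)^2)/J=O(n^{-1/4}\log^2n)$. If neither event occurs, each $w$ fits the bucket with conditional probability $e^{-Z}\ge R^{\gamma-1}$, independently for different $w$. All of them then fail with probability at most $\exp(-R^\gamma)$. So $i$ is exceptional with probability $O(n^{-2\rho})$, and with probability tending to one there are at most $n^{1-\rho}$ exceptional indices.

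\textbf{Step 4: the sparse correction.} The exceptional set is independent of the $b_i$. Let $k_0=\lceil2/\rho\rceil$. When there are at most $n^{1-\rho}$ exceptional indices, the probability that $k_0$ of them share a value of $b$ is at most $N'(n^{1-\rho}/N')^{k_0}\le N'/n\to0$. Moreover, $F_1,\dots,F_n$ are distinct with probability at least $1-1/n$. On these events, we can list the numbers $F_i$ of the exceptional indices with $b_i=b$ as $E_1(b),\dots,E_{k_0}(b)$, filling unused places with $n^3$. Define
\begin{equation}\label{classifier}
\Phi(c,a,s,b,F)=2\,\Big|G(c,w_a,s)-\sum_{j=1}^{k_0}\sigma(1-|E_j(b)-F|)\Big|-1.
\end{equation}
At a sample point, the sum is the indicator that the point is exceptional. Thus $\Phi$ returns $Y_i$ at every $X_i$.

\textbf{Step 5: the network.} A light network computes $(c,a,s,b,F)$ outside a set of measure $O(n^{-2})$, which contains no sample point with probability tending to one. We read $w_a$ by Theorem \ref{rep of vector} with $D=\lfloor(1-\gamma)L\rfloor$ and $k=\lceil N/(p^4D)\rceil$. By (\ref{regime}),
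\[
k\log R\le(1+o(1))\frac{\cE(q)\Lambda}{(1-\gamma)(1-2\gamma)},\qquad ku=O(\Lambda/\log W)=o(L).
\]
The arrays $G,E_1,\dots,E_{k_0}$ are short vectors, and we read them one after another by Remark \ref{short}, keeping earlier results in the register. The remaining operations in (\ref{classifier}) are light. The composition has depth $(1-\gamma+o(1))L$, and $\log\Gamma\le2\kappa\Lambda$ for large $n$ by the choice of $\gamma$. We pad it to depth $L$.

\textbf{Step 6: the risk.} By Hoeffding's inequality and a union bound, with probability tending to one,
\[
\Big|J^{-1}\sum_{s\in[J]}G(c,w,s)-c/Q\Big|\le n^{-1/16}\quad\mbox{for all }c,w.
\]
Fix the sample and the arrays, and consider a new pair $(X,Y)$. By Lemma \ref{hash}, we change the risk by $O(n^{-2})$ if we evaluate $\Phi$ with $(a,s,b,F)$ uniform and independent of $(c(X),Y)$. The sum in (\ref{classifier}) is then nonzero with probability at most $k_0/n^3$. So, given $c(X)$ and $Y$, the prediction is $1$ with probability $c(X)/Q+o(1)$. Therefore $\cR(f)=\overline\cR(q)+o(1)$.
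\end{proof}

\subsection{Covering numbers of truncated networks}\label{sec: covering}

A convex Lipschitz function on a bounded subset of $\bR^P$ is within $\epsilon$ of a function with $O(\epsilon^{-P/2})$ affine pieces \citep{dudley1974,bronshtein1975}. A ReLU network is a difference of convex functions of its input, see for instance \citet{zhang2018}. We prove Theorem \ref{entropy} by carrying out both arguments in parameter space, for all sample points at once. The cells are defined by adding a multiple of the identity to the gradient, as in \citet{minty1962}. We start from a normal form, whose rescaling part is standard \citep{neyshabur2015}.

\begin{lemma}\label{normal}
Let $f\in\NN(W,L)$.
\begin{enumerate}[label=\textnormal{(\arabic*)},parsep=0pt]
\item One can change the biases, without changing $f$ on $[0,1]^d$, so that every hidden pre-activation vanishes somewhere on $[0,1]^d$.
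\item If $\Pi(f)\le B$, then $f=Bg+b$ on $[0,1]^d$ for some $b\in\bR$ and $g\in\NN(W,L)$. Every row of every weight matrix of $g$ has $\ell^1$ norm at most $1$, its hidden biases lie in $[-1,1]$, and its output bias is zero.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{entropy}]
Prescribe a sign for every weight, which can be done in at most $2^P$ ways. Let $\Theta\subseteq[-1,1]^{P-1}$ be the set of parameters $\theta$ of the networks $g_\theta$ in Lemma \ref{normal}(2) whose weights are zero or have the prescribed signs.

\textbf{Step 1: decomposition.} Let $\cC_\ell$ be the class of functions $\varphi:\Theta\to\bR$ that admit vectors $\varphi'(\theta)\in\bR^{P-1}$ such that, for all $\theta,\vartheta\in\Theta$ and $\Delta=\vartheta-\theta$,
\begin{gather*}
|\varphi(\theta)|\le\ell+1,\qquad|\varphi(\vartheta)-\varphi(\theta)|\le\ell^2\|\Delta\|_1,\qquad\|\varphi'(\theta)\|_\infty\le\ell^2,\\
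\varphi(\vartheta)\ge\varphi(\theta)+\langle\varphi'(\theta),\Delta\rangle-\ell^3\|\Delta\|_1^2.
\end{gather*}
The maximum of two functions in $\cC_\ell$ is in $\cC_\ell$: at each $\theta$, use the vector of a function that attains the maximum.

Fix $x\in[0,1]^d$. We claim that each neuron of layer $\ell$, as a function of $\theta$, is a difference of two functions in $\cC_\ell$. For $\ell=0$, write $x_j=x_j-0$. Suppose that the claim holds for layer $\ell$. Sorting terms by the prescribed signs, a pre-activation of the next layer is a difference of two functions of the form
\[
\varphi=\sum_j\omega_j\varphi_j+\beta.
\]
Here $\varphi_j\in\cC_\ell$, the $\omega_j$ are the absolute values of the incoming weights, and $\beta$ is the bias or zero. On $\Theta$, the $\omega_j$ are distinct coordinates up to fixed signs, and they satisfy $\omega_j\ge0$ and $\sum_j\omega_j\le1$. Hence $|\varphi|\le\ell+2$, and $\varphi$ is Lipschitz with constant $\ell^2+\ell+1\le(\ell+1)^2$. The same number bounds the entries of
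\[
\varphi'(\theta):=\sum_j\omega_j(\theta)\varphi_j'(\theta)+\sum_j\varphi_j(\theta)\nabla\omega_j+\nabla\beta.
\]
Furthermore,
\begin{align*}
\varphi(\vartheta)-\varphi(\theta)-\langle\varphi'(\theta),\Delta\rangle
&=\sum_j\omega_j(\theta)\big(\varphi_j(\vartheta)-\varphi_j(\theta)-\langle\varphi_j'(\theta),\Delta\rangle\big)\\
&\quad+\sum_j\big(\omega_j(\vartheta)-\omega_j(\theta)\big)\big(\varphi_j(\vartheta)-\varphi_j(\theta)\big)\ \ge\ -(\ell^3+\ell^2)\|\Delta\|_1^2.
\end{align*}
Thus $\varphi\in\cC_{\ell+1}$. The identity $\sigma(\varphi-\widetilde\varphi)=\max\{\varphi,\widetilde\varphi\}-\widetilde\varphi$ completes the induction. The same calculation for the output layer gives $\varphi_1,\dots,\varphi_{2N}\in\cC_{L+1}$ with $g_\theta(x_i)=\varphi_{2i-1}(\theta)-\varphi_{2i}(\theta)$.

\textbf{Step 2: linearization.} Let $M=P(L+1)^3\le P^4$ and define
\[
E_i(\vartheta,\theta)=\varphi_i(\vartheta)-\varphi_i(\theta)-\langle\varphi_i'(\theta),\vartheta-\theta\rangle,\qquad
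\Psi(\theta)=\sum_{i=1}^{2N}\varphi_i'(\theta)+(4NM+1)\theta.
\]
Then $E_i(\vartheta,\theta)\ge-M\|\Delta\|_2^2$ and $\|\Psi(\theta)\|_\infty\le7NM$. Expanding the definitions shows that
\[
\langle\Psi(\vartheta)-\Psi(\theta),\Delta\rangle=\|\Delta\|_2^2+\sum_{i=1}^{2N}\big(E_i(\vartheta,\theta)+M\|\Delta\|_2^2\big)+\sum_{i=1}^{2N}\big(E_i(\theta,\vartheta)+M\|\Delta\|_2^2\big),
\]
and every summand on the right is nonnegative. If $\|\Psi(\vartheta)-\Psi(\theta)\|_2\le r$, the Cauchy--Schwarz inequality gives $\|\Delta\|_2\le r$, so the left side is at most $r^2$. Consequently,
\begin{equation}\label{quadratic}
|E_i(\vartheta,\theta)|\le Mr^2,\qquad i=1,\dots,2N.
\end{equation}

Take $r=(\delta/(4BM))^{1/2}$ and cover the range of $\Psi$ by cubes of side $r/\sqrt P$. Their preimages divide $\Theta$ into at most
\[
(15NM\sqrt P/r)^P=B^{P/2}\big(30NM^{3/2}\sqrt{P/\delta}\big)^P
\]
cells. Fix one $\theta$ in each nonempty cell. By (\ref{quadratic}), for all $\vartheta$ in that cell and all $b\in\bR$, the vector $(Bg_\vartheta(x_i)+b)_{i\le N}$ is within $2BMr^2=\delta/2$, in $\ell^\infty$, of one affine subspace of $\bR^N$ of dimension at most $P$.

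\textbf{Step 3: truncation.} Consider the inequalities $y_i>j\delta/2$, where $i\le N$ and $j$ is an integer with $|j|\le\lceil2/\delta\rceil$. There are at most $7N/\delta$ of them. By the standard bound for hyperplane arrangements, they have at most $(7N/\delta+1)^P$ truth patterns on an affine subspace of dimension at most $P$. Two vectors with the same pattern differ by at most $\delta/2$ after truncation. Since $\cT$ is $1$-Lipschitz, one truncated representative for each choice of signs, cell and pattern gives a $\delta$-cover of the required size.
\end{proof}

\subsection{The risk of interpolating networks}\label{sec: risk}

It remains to show that a class with no spare capacity must reproduce the noise. \citet{manoj2023} and \citet{harel2024} use mutual information for this purpose. As our classes are infinite, we combine a change of measure with symmetrization by a ghost sample of size about $n^2$, a device due to \citet{devroye1982}. The events below are projections of Borel sets, so they are measurable for the completed measures.

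\begin{lemma}\label{ghost}
Let $\cF=\{f\in\NN(W,L):\Pi(f)\le B\}$. Suppose that its truncated values on any $n^2$ points can be covered by $K$ balls of radius $1/4$ in $\ell^\infty$. Draw $n$ samples from any distribution $\bQ$ on $[0,1]^d\times\{\pm1\}$, and let $\beta>0$. The probability that some interpolating $f\in\cF$ has $\bQ(\sgn f(X)=Y)\le\beta$ is at most $(n+1)Ke^{1+1/\beta}\beta^n$.
\end{lemma}

\begin{proposition}\label{converse}
Fix $\kappa,b,\epsilon>0$, and let $g:[0,1]^d\times\{\pm1\}\to[-b,b]$ be Borel. With probability tending to one, uniformly in $g$, every interpolating $f\in\NN(W,L)$ with $\Pi(f)\le\sqrt d\,e^{2\kappa\Lambda}$ satisfies
\begin{equation}\label{variational}
H+\bE g(X,Y)-\log\int e^{g(x,\sgn f(x))}d\mu(x)\le\kappa+\epsilon.
\end{equation}
\end{proposition}
\begin{proof}
By Theorem \ref{entropy} and (\ref{regime}), Lemma \ref{ghost} applies with
\[
\log K\le\kappa P\Lambda+O(P\log n)=\kappa n+o(n).
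\]
Let $\bQ(dx,y)=Z^{-1}e^{g(x,y)}\mu(dx)$, where $Z$ is the normalizing constant. The data distribution has density $\varrho(x,y)=Z\eta_y(x)e^{-g(x,y)}$ with respect to $\bQ$, and
\[
I:=\bE\log\varrho(X,Y)=\log Z-H-\bE g(X,Y)\le\log2+2b.
\]
Since $\bQ(\sgn f(X)=Y)=Z^{-1}\int e^{g(x,\sgn f(x))}d\mu(x)$, a network that violates (\ref{variational}) has $\bQ(\sgn f(X)=Y)\le\beta:=e^{-I-\kappa-\epsilon}$. Note that $1/\beta$ is bounded uniformly in $g$.

Let $A$ be the event that such a network interpolates and obeys the norm bound. Then
\[
\bP(A)\le\bP\Big(\sum_{i=1}^n\log\varrho(X_i,Y_i)>n(I+\epsilon/2)\Big)+e^{n(I+\epsilon/2)}\bQ^n(A).
\]
The variance of $\log\varrho(X,Y)$ is bounded in terms of $b$, because $t\log^2t$ is bounded on $(0,1]$. So the first term is $O(1/n)$ by Chebyshev's inequality. The second is at most $e^{-n\epsilon/2+o(n)}$ by Lemma \ref{ghost}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
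With probability tending to one, both labels occur and, by Proposition \ref{construction}, problem (\ref{min norm}) is feasible. Along a minimizing sequence the weights are bounded. By Lemma \ref{normal}(1), the hidden biases may be taken bounded, and then the output bias is bounded because $f$ changes sign. So a solution exists by compactness.

Every network satisfies $\sum_\ell\|A_\ell\|_F^2\ge(L+1)\Gamma^{2/(L+1)}$. For a nonconstant network, equality is reached by rescaling the layers, which changes neither the function nor $\Gamma$. Hence $\widehat f_n$ minimizes $\Gamma$ among interpolators. Proposition \ref{construction} with $q=\eta$ shows that, for every $\kappa>H$, we have $\log\Gamma(\widehat f_n)\le2\kappa\Lambda$ with probability tending to one. For $0<\kappa<H$, Proposition \ref{converse} with $g=0$ and $\epsilon<H-\kappa$ shows that this probability tends to zero. This proves Part (1).

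Now let $\widehat f_n$ be any interpolators with $\log\Pi(\widehat f_n)\le(2H+o_\bP(1))\Lambda$. By Part (1), this includes the solutions of (\ref{min norm}). Apply Proposition \ref{converse} with $\kappa=H+\epsilon$ and $g=\lambda T$, for both $\lambda=4\sqrt\epsilon$ and $\lambda=-4\sqrt\epsilon$. Write $\widehat T=\int T(x,\sgn\widehat f_n(x))d\mu(x)$. By Hoeffding's lemma, the logarithm in (\ref{variational}) is at most $\lambda\widehat T+\lambda^2/8$. Therefore
\[
\lambda\big(\bE T(X,Y)-\widehat T\big)\le2\epsilon+\lambda^2/8=4\epsilon.
\]
So $|\widehat T-\bE T(X,Y)|\le\sqrt\epsilon$ with probability tending to one, uniformly in $T$. The claim on the risk is the case $T(x,y)=\eta_{-y}(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tradeoff}]
If $\cE(q)\le\kappa$, then $\cE((1-t)q+t\eta)<\kappa$ for $0<t\le1$. By Proposition \ref{construction}, with probability tending to one, $\cI_n(\kappa)$ contains a network whose risk is within any given distance of $\overline\cR(q)$.

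For the opposite direction, fix a small $\delta\in(0,1/2)$. Choose a finite Borel partition of the cube and a function $\overline\eta$ into $[0,1]$, constant on its cells, with $|\overline\eta-\eta|\le\delta$. For a network $f$, let $q^f$ be the $\mu$-average of $1\{\sgn f=1\}$ on each cell, and zero on null cells. Comparing $\eta$ with $\overline\eta$ gives $|\cR(f)-\overline\cR(q^f)|\le2\delta$.

Take a finite grid in $(0,1)$ that meets every subinterval of $[0,1]$ of length $\delta$. Let $\cQ$ be the finite set of functions that are constant on the cells and take values in this grid. For every $f$, some $q\in\cQ$ satisfies $(1-\delta)q^f\le q\le(1-\delta)q^f+\delta$. Then $|q-q^f|\le\delta$ and $q_y\ge(1-\delta)q^f_y$ for both $y$. For $g(x,y)=\log((\overline\eta_y(x)+\delta)/q_y(x))$, it follows that
\[
H+\bE g(X,Y)\ge\cE(q),\qquad\int e^{g(x,\sgn f(x))}d\mu(x)\le\frac{1+2\delta}{1-\delta}\le e^{4\delta}.
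\]
We apply Proposition \ref{converse}, with $\epsilon=\delta$, to these finitely many functions $g$. With probability tending to one, every $f\in\cI_n(\kappa)$ thus has a $q\in\cQ$ with $\cE(q)\le\kappa+5\delta$ and $|\cR(f)-\overline\cR(q)|\le3\delta$. For $t=5\delta/(\kappa-H)$, convexity gives $\cE((1-t)q+t\eta)\le\kappa$, and this replacement changes $\overline\cR$ by at most $t$. Since $\delta$ is arbitrary, the theorem follows.
\end{proof}

\begin{remark}\label{biases}
If also $n=o(W^2L^2)$, that is $\Lambda=o(L)$, Theorem \ref{main} remains true when the squared biases are added to the objective in (\ref{min norm}). Fix $\kappa>H$ and take the network $f$ of Proposition \ref{construction} before padding, whose depth is $L_1\le(1-\gamma/2)L$. Normalize its biases by Lemma \ref{normal}(1) and append the neuron $\sigma(f+1)$, whose pre-activation vanishes at a negative sample. Rescale so that $\|A_0\|_F=1/n$ and $\|A_\ell\|_F=1$ for $1\le\ell\le L_1$. All biases are then at most $\sqrt{dW}/n$ in size, and the last neuron equals $\sigma(f+1)/(n\Gamma(f))$. Give each of the remaining $L'=L-L_1$ matrices the single entry $(n\Gamma(f))^{1/L'}$, and use the output bias $-1$. This network interpolates, and its objective is at most
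\[
L_1+L'(ne^{2\kappa\Lambda})^{2/L'}+2=L+(4\kappa+o(1))\Lambda.
\]
Since $t\ge1+\log t$, the objective of any network is at least $L+1+2\log\Gamma$. So every minimizer has $\log\Gamma\le(2\kappa+o(1))\Lambda$, and the rest of the proof is unchanged.
\end{remark}

\appendix

\section{Proofs of auxiliary lemmas}

\subsection{Proof of Lemma \ref{floor}}

We compose sawtooth functions as in \citet{telgarsky2016}. Let $\tau(t)=\dist(t,2\bZ)$. For $y\in[0,1]$,
\[
S(y):=\tau(my)=m\sigma(y)+2m\sum_{j=1}^{m-1}(-1)^j\sigma(y-j/m).
\]
Since $\tau(m\tau(t))=\tau(mt)$, the $k$-fold iterate of $S$ is $y\mapsto\tau(m^ky)$. Take the least $k$ with $m^k\ge n^C+1$. Then $k=O(\log n/\log W)$, and each iteration contributes a factor $m^{O(1)}$ to the product in the definition of a light network. So $\tau$ is computed on $[0,n^C+1]$ by a light network.

Let $\epsilon=n^{-C}$. If $\fr(t)\le1-\epsilon$, then $\tau$ is affine on $[t,t+\epsilon]$, and
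\[
\pi(t):=\frac12-\frac{\tau(t+\epsilon)-\tau(t)}{2\epsilon}
\]
is $0$ for even $\lfloor t\rfloor$ and $1$ for odd $\lfloor t\rfloor$. In both cases $\lfloor t\rfloor=t-|\tau(t)-\pi(t)|$, which is computed by a light network.

\subsection{Proof of Lemma \ref{hash}}

Let $r=n^{-10/\alpha}$ and $K=n^4/r$. Draw $v$ uniformly from $[0,K]^d$ and, independently, $\vartheta$ uniformly from $[0,1]$. Put
\[
h(x)=\lfloor M(v\cdot x+\vartheta)\rfloor\bmod M.
\]
By Lemma \ref{floor}, a light network computes $h(x)$ unless $\fr(M(v\cdot x+\vartheta))>1-n^{-2}$. The set of such $x$ has expected $\mu$-measure $n^{-2}$.

Given $v$, the probability of $h(x)=h(x')$ is $\chi(v\cdot(x-x'))$, where $\chi(t)=\sigma(1-M\dist(t,\bZ))$. This function is nonnegative and has period $1$ and mean $1/M$. Its average over an interval of length at least $Kr$ is therefore at most $1/M+1/(MKr)$. If $\|x-x'\|_\infty>r$, averaging over one coordinate of $v$ bounds the collision probability by the same number.

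Fix a value $(c_0,y)$ of $(c(X),Y)$. Let $g=1\{c=c_0\}\eta_y$, $\nu=\int g\,d\mu$ and $\nu_j=\int_{\{h=j\}}g\,d\mu$. By (A1),
\[
\bE\sum_{j\in[M]}(\nu_j-\nu/M)^2=\iint g(x)g(x')\Big(\bP(h(x)=h(x'))-\frac1M\Big)d\mu(x)d\mu(x')\le K_0r^\alpha+\frac1{MKr}.
\]
The Cauchy--Schwarz inequality gives $\bE\sum_j|\nu_j-\nu/M|\le(K_0+1)^{1/2}n^{-2}$. We sum over the finitely many pairs $(c_0,y)$ and add the measure of the set where the network may fail. The total has expectation $O(n^{-2})$, so some choice of $(v,\vartheta)$ has both required properties.

\subsection{Proof of Lemma \ref{normal}}

For Part (1), we treat the layers in increasing order. If a pre-activation is positive on the whole cube, we lower its bias until its minimum is zero. This changes the neuron by a constant, which we absorb in the biases of the next layer. If it is negative on the whole cube, we raise its bias until its maximum is zero, and the neuron remains zero. In all other cases it already vanishes somewhere.

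For Part (2), let $\pi_0=\mathbf 1$ and $\pi_{\ell+1}=|A_\ell|\pi_\ell$. A hidden neuron with $\pi_{\ell,j}=0$ is constant, so we absorb it in the next biases and set its parameters and outgoing weights to zero. We divide every other hidden neuron by $\pi_{\ell,j}$ and multiply its outgoing weights by $\pi_{\ell,j}$. The hidden rows then have $\ell^1$ norm at most $1$, and the output row has $\ell^1$ norm $\Pi(f)\le B$. Now apply Part (1). Each hidden pre-activation is $1$-Lipschitz for $\|\cdot\|_\infty$ and vanishes somewhere, so all neurons take values in $[0,1]$ on the cube. Evaluating a pre-activation at one of its zeros shows that its bias lies in $[-1,1]$. We obtain $g$ by removing the output bias and dividing the output row by $B$.

\subsection{Proof of Lemma \ref{ghost}}

Draw $N=n^2$ samples from $\bQ$ and, independently, a uniform $n$-element subset $S$ of their indices. Let $A$ be the event in the lemma for the samples indexed by $S$. Condition on $S$ and on these samples, suppose that $A$ occurs, and fix a witness $f$. By Markov's inequality, with probability at least $1/(n+1)$, it classifies at most $(1+1/n)\beta N$ of the other samples correctly. It then classifies at most $k:=(1+1/n)\beta N+n$ of all the samples correctly.

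Next, condition instead on all $N$ samples and fix a cover of size at most $K$. To each center $y$, associate the set $I_y=\{i:Y_iy_i\ge3/4\}$. Suppose that $f$ interpolates on $S$ and classifies at most $k$ samples correctly. If $y$ is within $1/4$ of its truncated values, then $S\subseteq I_y$. Also $Y_if(X_i)\ge1/2$ for $i\in I_y$, so $|I_y|\le k$. A fixed set of at most $k$ indices contains $S$ with probability at most $(k/N)^n$. Combining the two estimates,
\[
\frac{\bQ^n(A)}{n+1}\le K(k/N)^n=K\beta^n\Big(1+\frac{1+1/\beta}{n}\Big)^n\le Ke^{1+1/\beta}\beta^n.
\]

\end{document}
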